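# Positive pairs make arbitrary Gaussian mixtures learnable in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised clustering pairs each data point with a transformed copy from the same cluster. We show that one such copy can speed up clustering exponentially. Learning a mixture of $k$ Gaussians with unknown covariances in $\mathbb R^d$ has statistical query complexity $d^{\Omega(k)}$ and is hard under lattice assumptions. Given pairs of points from a common component, we learn every such mixture to total variation error $\varepsilon$ in time $\mathrm{poly}(d)\cdot(k/\varepsilon)^{O(\log^6k)}$, up to a polylogarithmic factor in the parameter range. No separation, genericity or minimum weight is assumed. The algorithm also decides whether two points share a cluster, with error at most six times the supervised Bayes error plus $\varepsilon$. The main step lists the Gaussians whose low-degree moments lie near a given $k$-dimensional linear space.

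## 1 Introduction

Self-supervised methods replace costly labels with transformations that change a point while keeping its cluster. Kumar et al. (2020) asked what these transformations do for the optimization of a clustering objective. They derived faster rates for gradient descent and graduated descent, assuming that the transformed points add strong convexity. They left open which transformations help, and by how much.

Such an assumption covers problems that are already tractable. The larger question is whether transformations help when clustering is intractable without them. Gaussian mixtures with unknown covariances are the natural test, since every known general algorithm is exponential in $k$ and there is strong evidence that this is necessary. Our contributions are:

- With one positive pair per sample, we learn an arbitrary Gaussian mixture in time polynomial in $d$ and quasi-polynomial in $k/\varepsilon$ (Theorem 4.1).
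- We compute a list that contains every Gaussian component of non-negligible weight, even if the other components are arbitrary distributions (Theorem 4.2). Superpolynomial cost is unavoidable for this task (Theorem 4.3).
- We show that jitter shaped like the cluster gives the speedup at any nonzero magnitude. So does resampling that keeps the cluster with probability just above one half (Corollary 4.1).
- For density estimation, we need transformed data only in a first stage. A convex problem on the original points finishes the task (Corollary 4.2).

The results are theoretical, and all proofs are in the appendix.

## 2 Related Work

Moitra and Valiant (2010) and Belkin and Sinha (2010) learn general Gaussian mixtures in polynomial time for fixed $k$. Diakonikolas, Kane and Stewart (2017) show that, for $d\ge\mathrm{poly}(k)$, a statistical query learner needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(k)}$. This holds even when the components barely overlap. Bruna et al. (2021) and Gupte et al. (2022) prove hardness from lattice assumptions. Ge, Huang and Kakade (2015) avoid these instances by randomly perturbing the parameters.

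Diakonikolas and Kane (2020) give the closest algorithm to ours. They learn *spherical* mixtures in quasi-polynomial time by covering the near-zero set of a space of polynomials and then fitting weights. We follow their two-stage plan. Their covering argument uses all low-degree polynomials in the parameters. With unknown covariances, moments of points or pairs supply only some of these polynomials, so a different argument is needed. Do and Dao (2026) give polynomial-time density estimation for location mixtures. They split each observation into two independent views, which requires the component covariance to be known.

Arora et al. (2019) model a positive pair as two independent draws from a latent class, as we do. Bansal, Kavis and Sanghavi (2024) show that contrastive learning with such pairs finds the Fisher subspace of a mixture with a shared covariance. Anandkumar, Hsu and Kakade (2012) recover parameters from three views under full-rank conditions. Vandermeulen and Scott (2019) study identifiability from grouped samples. To our knowledge, no earlier algorithm learns arbitrary Gaussian mixtures from pairs in time subexponential in $k$.

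Testing candidates against a signal subspace is the idea of MUSIC (Schmidt, 1986). The exchangeability step in Lemma 4.3 follows the treatment of leverage scores by Cohen et al. (2015). Lemma 4.4 was suggested by the theory of generic initial ideals (Green, 1998). Our outer loop is a form of graduated optimization (Hazan et al., 2016).

## 3 Background and Definitions

### 3.1 Problem Setting

Let $k\ge2$. A hidden label $Y$ equals $i\in\{1,\dots,k\}$ with probability $\pi_i$. A point $X\in\mathbb R^d$ is drawn from $D_Y$, and a transformation produces $X'$. The learner sees independent copies of $(X,X')$. We write $P$ for their law and $D=\sum_i\pi_iD_i$ for the law of $X$.

Running times count real arithmetic operations, with elementary functions, eigendecompositions and Gaussian sampling available. Drawing a pair takes one step, so time bounds are also sample bounds. Accuracy parameters lie in $(0,1/2]$.

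### 3.2 Definitions and Notations

**Notation.** Norms of vectors, matrices and tensors are Euclidean (Frobenius) unless marked otherwise. Total variation distance is written $\mathrm{TV}$. Let $j$ be the least positive integer with $2^j\ge2560j^2k$, and put
$$t=4j=O(\log k),\qquad m=tj=O(\log^2k).$$

**Definition 3.1 (Accuracy).** The pair $(\hat\mu,\hat\Sigma)$ is *$\varepsilon$-accurate* for $N(\mu,\Sigma)$ if
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\varepsilon,\qquad \|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\varepsilon .$$
This notion is affine invariant. It bounds the Kullback–Leibler divergence by $\varepsilon^2$, and hence the total variation distance by $\varepsilon$.

**Definition 3.2 (Truncated Polynomials).** Let $\mathcal P$ be the ring of real polynomials in $v\in\mathbb R^d$, with terms of degree above $t$ discarded. Identify the homogeneous part $f_s$ of $f$ with its symmetric $s$-tensor, and set
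$$\|f\|=\sum_s\|f_s\|,\qquad |f|^2=\sum_s\|f_s\|^2 .$$

These two norms differ by a factor of at most $\sqrt{t+1}$. Symmetrizing a tensor does not increase its norm, so $\|fg\|\le\|f\|\|g\|$. Consequently, if $p,p'$ have no constant term and norm at most $M$, then in $\mathcal P$
$$\|e^p\|\le(1+M)^t,\qquad\|e^p-e^{p'}\|\le(1+M)^t\|p-p'\|.\tag{1}$$

**Definition 3.3 (Unbalanced Part).** For a subspace $U\subseteq\mathbb R^d$, take orthonormal coordinates $a$ on $U$ and $b$ on $U^\perp$. The projection $\Pi_U$ keeps the monomials whose degree in $a$ exceeds their degree in $b$.

This projection is orthogonal in each degree. Its kernel is a subring of $\mathcal P$.

**Definition 3.4 (Nearly Gaussian Law).** Let $\phi_K(x)=\mathbf 1\{\|x\|\le K^2\}\,e^{\langle x,v\rangle}\in\mathcal P$. A law is *$(K,\xi)$-Gaussian* with parameters $(\mu,\Sigma)$ if $\|\mu\|\le1$, $0\preceq\Sigma\preceq I$, and
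$$\|\mathbf E\,\phi_K(X)-e^q\|\le\xi,\qquad\text{where } q(v)=\langle\mu,v\rangle+\tfrac12v^\top\Sigma v .$$

## 4 Data Transformation – Analytical Insights

The identity map keeps every point in its cluster and is useless. A helpful transformation must also supply fresh randomness.

**Assumption 1-A (Positive Pairs).** $P=\sum_{i=1}^k\pi_i\,D_i\otimes D_i$.

**Assumption 1-B (Gaussian Clusters).** $D_i=N(\mu_i,\Sigma_i)$, where $\|\mu_i\|\le R$ and $R^{-2}I\preceq\Sigma_i\preceq R^2I$ for a known $R\ge2$.

Let $\eta$ be the Bayes error of predicting $Y$ from $X$.

**Theorem 4.1 (Learning from Positive Pairs).** *Under Assumptions 1-A and 1-B, an algorithm with running time*
$$\mathrm{poly}(d,\log R)\cdot(k/\varepsilon)^{O(\log^6k)}\tag{2}$$
*returns the following with probability at least $0.8$.*

1. *Gaussians $g_l$ and weights $w_l$ with $\mathrm{TV}(P,\sum_lw_l\,g_l\otimes g_l)\le\varepsilon$. In particular, $\mathrm{TV}(D,\sum_lw_lg_l)\le\varepsilon$.*
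2. *A rule that decides whether two independent draws from $D$ have the same label, with error at most $6\eta+\varepsilon$. If all weights are known to equal $1/k$, its error is within $\varepsilon$ of the best possible.*

Informally, a second view removes the exponential dependence on $k$. The dependence on $d$ and $k/\varepsilon$ in (2) is polynomial in $d$ whenever $k/\varepsilon\le\exp((\log d)^{1/7})$. By a union bound, the rule clusters $n$ fresh points exactly with probability at least $1-n^2(6\eta+\varepsilon)$. The fitted mixture may have more than $k$ components.

The algorithm has a non-convex part, which finds candidate Gaussians, and a convex part, which weights them.

### 4.1 Convex Loss Settings

Given densities $g_1,\dots,g_L$ and samples $z_1,\dots,z_n$, we use the exemplar objective of Lashkari and Golland (2007):
$$\max_w\ \frac1n\sum_{h=1}^n\log\sum_{l=1}^Lw_lg_l(z_h)\qquad\text{subject to }\sum_lw_l=1,\quad w_l\ge\tau/L.\tag{3}$$

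**Lemma 4.1.** *Suppose the sampling law is within $\tau$ in total variation of a mixture of the $g_l$. With $n=\mathrm{poly}(L/\tau)$ samples and probability $0.9$, any solution of (3) with additive error $\tau$ has total variation error $O(\sqrt{\tau\log(L/\tau)})$. Such a solution takes $\mathrm{poly}(L/\tau)$ operations and density evaluations.*

Diakonikolas and Kane (2020) use essentially the same fact. It reduces Theorem 4.1 to finding a good list.

### 4.2 Non-Convex Loss Settings

**Theorem 4.2 (List Recovery).** *Under Assumption 1-A, Algorithm 2 runs in time (2) and returns $(k/\varepsilon)^{O(\log^6k)}$ Gaussians. With probability at least $0.9$, the list has an $\varepsilon$-accurate entry for every component that has weight at least $\varepsilon$ and satisfies Assumption 1-B. The other components may be arbitrary.*

Pairs enter the proof only through the next lemma.

**Lemma 4.2 (Observable Span).** *Let $\psi$ map $\mathbb R^d$ into a ball of radius $M\ge1$ about the origin of a Euclidean space. From $\mathrm{poly}(M/(\alpha\xi))$ pairs one can compute a subspace of dimension at most $k$ that, with probability $0.99$, is within $\xi$ of $\mathbf E_{D_i}\psi$ for every $i$ with $\pi_i\ge\alpha$.*

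Taking $\psi=\phi_K$ gives a space $\mathcal S\subseteq\mathcal P$ that nearly contains the truncated moment generating function $e^q$ of a target component. A direct search of $\mathcal S$ is exponential in $k$. The next two lemmas show that it suffices to guess $q$ on a random subspace of dimension $O(\log^2k)$.

**Lemma 4.3 (Random Contractions).** *Let $\mathcal T\subseteq(\mathbb R^d)^{\otimes j}\otimes H$ have dimension at most $k$, where $H$ is a Euclidean space. Let $u_1,\dots,u_j$ be independent standard Gaussian vectors, and write $T\cdot_iu$ for contraction in slot $i$. With probability at least $1-8k2^{-j}$,*
$$\|T\|^2\le2^{11}32^j\sum_{i=1}^j\|T\cdot_iu_i\|^2\qquad\text{for all }T\in\mathcal T .$$

**Lemma 4.4 (Rigidity).** *Let $\mathcal G\subseteq\mathcal P$ have dimension at most $k$, and let $U$ be the span of $m$ independent standard Gaussian vectors. With probability at least $0.9$,*
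$$\|G_s\|\le(dk)^{O(t)}\|\Pi_UG_s\|\qquad\text{for all }G\in\mathcal G\text{ and }2j\le s\le t .$$

Informally, the lemmas are used as follows. If $p$ agrees with $q$ on $U$, then $F=e^q$ solves the *linear* equations $\Pi_U(e^{-p}F)=0$. These equations may have many other solutions in $\mathcal S$. By Lemma 4.4, each of them is $e^q$ times a polynomial of degree below $2j$. Such a factor cannot hide the exponent, so any solution with $F(0)=1$ reveals $q$.

> **Algorithm 1: Extend**
>
> **Input:** pairs in $\mathbb R^d$ and a number $K$. Put $\xi=K^{-Ct}$ for a large absolute constant $C$.
>
> 1. Apply Lemma 4.2 to $\phi_K$, with $\alpha=1/K$ and accuracy $\xi$, to obtain $\mathcal S$.
> 2. Draw $U$ as in Lemma 4.4.
> 3. Form a $\xi$-net of the polynomials that have degree at most 2, no constant term and norm at most $2m$, and that depend only on the coordinates in $U$.
> 4. For each $p$ in the net:
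>    - Find $F\in\mathcal S$ with $F(0)=1$ that minimizes $|\Pi_U(e^{-p}F)|^2+\xi^2|F|^2$. Skip $p$ if there is none.
>    - For each $v$ of the form $e_a$ or $(e_a+e_b)/\sqrt2$ with $a\ne b$, search a grid of mesh $\xi$ in $[-1,1]^2$. Choose $\hat h(z)=\hat h_1z+\hat h_2z^2$ to minimize the norm of the part of $e^{-\hat h(z)}F(zv)$ in degrees $2j,\dots,t$.
>    - Use $\hat h_1$ to estimate $\langle\mu,v\rangle$ and $2\hat h_2$ to estimate $v^\top\Sigma v$. Output the resulting $(\hat\mu,\hat\Sigma)$.

**Lemma 4.5.** *Let $K\ge\max(d,k,K_0)$, where $K_0$ is an absolute constant. Algorithm 1 takes time $K^{O(\log^5k)}$. Fix a $(K,\xi)$-Gaussian component of weight at least $1/K$. With probability at least $0.8$, some output has every entry within $1/K$ of that component's parameters.*

To make the time polynomial in $d$, we apply Algorithm 1 to two summaries of the data. One is a linear projection. The other is a vector of quadratic forms with small eigenvalues, which is nearly Gaussian.

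**Lemma 4.6 (Dimension Reduction).** *In time $\mathrm{poly}(d)\,(k/(\alpha\delta))^{O(\log^6k)}$ one can compute a list of size $(k/(\alpha\delta))^{O(\log^6k)}$ with the following property. Fix a component $N(\mu,\Sigma)$ of weight at least $\alpha$, with $\|\mu\|\le1$ and $\Sigma\preceq I$. With probability at least $1/2$, some entry satisfies $\|\hat\mu-\mu\|\le\delta$ and $\|\hat\Sigma-\Sigma\|\le\delta$.*

Absolute accuracy is not enough for a very thin component. We therefore smooth the data and lower the noise gradually, keeping a few coordinate frames at each level. Write $\mathrm{Aff}(g,g')=\int\sqrt{gg'}$ for the Hellinger affinity, which has a closed form for Gaussians.

> **Algorithm 2: GraduatedExtend**
>
> Put $N_0=\lceil4/\varepsilon\rceil$, $\beta=1/(10N_0)$, $B=20(2/\beta)^5$ and $\varepsilon_0=\beta^2/8$. Start with the frame set $\mathcal A=\{(0,R^2I)\}$.
>
> Let $s$ run through $R^2/2,R^2/4,\dots$ down to the first value at most $R^{-2}$, and then take $s=0$. At each level:
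>
> 1. Add independent $N(0,sI)$ noise to both views of fresh pairs.
> 2. For each $(\nu,\Gamma)\in\mathcal A$, apply Lemma 4.6 in the coordinates $(B\Gamma)^{-1/2}(x-\nu)$, with $\alpha=\varepsilon$ and $\delta=\varepsilon_0/(2B^2)$. Repeat $O(\log(k\log_2R))$ times, or $O(\log k)$ times if $s=0$.
> 3. Map the outputs back. Let $\mathcal L$ consist of those with positive definite covariance. If $s=0$, return $\mathcal L$.
> 4. Greedily select members of $\mathcal L$ with pairwise affinities below $\beta$, stopping at $N_0$ members. If fewer are found, make them the new $\mathcal A$ and go to the next level.
> 5. Otherwise, assign each point of a fresh smoothed sample to the selected Gaussian with the largest density there. Delete from $\mathcal L$ the one that receives the fewest points, and return to step 4.

The cost of list recovery cannot be made polynomial.

**Theorem 4.3 (Superpolynomial Cost of Lists).** *For infinitely many $k$, with $\varepsilon=1/k$ and $d,R\le\log k$, any algorithm with the accuracy guarantee of Theorem 4.2 needs $k^{\Omega(\log k/\log\log k)}$ pairs or list entries.*

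This bound concerns lists. It does not rule out polynomial-time density estimation.

### 4.3 Helpful Transform Examples

**Corollary 4.1.** *Under Assumption 1-B, Theorem 4.2 also holds for each of the following transformations.*

1. *$X'=aX+b\mu_Y+c\,\Sigma_Y^{1/2}Z$, where $Z$ is an independent standard Gaussian and $a,b,c$ are known scalars with $c\ne0$. In (2), $R$ is replaced by $R(1+|b/c|)$.*
2. *$P=\sum_{i,i'}\Theta_{ii'}D_i\otimes D_{i'}$, where the unknown joint label law $\Theta$ has both marginals $\pi$ and $\Theta_{ii}\ge(\frac12+\gamma)\pi_i$ for a known $\gamma>0$. The time grows by a factor $O(\gamma^{-2})$.*

The first case includes $X'=X+c\,\Sigma_Y^{1/2}Z$ for arbitrarily small $c$. Compare this with $X'=X+cZ$, the jitter used in the convex experiments of Kumar et al. (2020). A learner can generate the latter from unpaired data, so the hardness results of Section 2 continue to apply to it. For Gaussian jitter, the benefit thus comes from the shape of the noise and does not depend on its size.

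### 4.4 Data Transform Effect on Learning Stages

**Corollary 4.2.** *In the setting of Theorem 4.1 or Corollary 4.1, $D$ can be learned to error $\varepsilon$, within the stated time, by using transformed points only to build the list and then solving (3) on original points.*

Kumar et al. (2020) recommend using augmentation early in training and then removing it. Corollary 4.2 proves that such a schedule succeeds on a problem that is hard without augmentation.

## 5 Conclusion

One positive pair per sample brings general Gaussian mixtures from exponential to quasi-polynomial time, with no separation assumption. Pairs reveal the span of the component moments, and a Gaussian in that span can be reconstructed from a few random directions.

The exponent $\log^6k$ has not been optimized, and the algorithm is not intended for practical use. It remains open whether density estimation from pairs is possible in time polynomial in $k$, and whether a constant fraction of adversarial pairs can be tolerated.

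## A Theoretical Analysis

### A.1 Preliminaries

Assumption 1-A is preserved when the same map is applied to both views, and when independent copies of the same noise are added to them. Every subroutine uses fresh samples.

#### A.1.1 Proof of Lemma 4.2

Put $z_i=\mathbf E_{D_i}\psi$. The matrix
$$W=\mathbf E\,\psi(X)\psi(X')^\top=\sum_i\pi_iz_iz_i^\top$$
is positive semidefinite and has rank at most $k$. Its symmetrized empirical version $\hat W$ on $n$ pairs satisfies $\mathbf E\|\hat W-W\|^2\le M^4/n$. So $n=O(M^4/(\alpha^2\xi^4))$ pairs give $\|\hat W-W\|\le\alpha\xi^2/2$ with probability $0.99$.

Return the span of the top $k$ eigenvectors of $\hat W$, or the whole space if its dimension is at most $k$. By Weyl's inequality, the remaining eigenvalues are at most $\alpha\xi^2/2$. For a unit vector $u$ orthogonal to the returned space, and $\pi_i\ge\alpha$, we get $\alpha\langle u,z_i\rangle^2\le u^\top Wu\le\alpha\xi^2$. ∎

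### A.2 Convex Proofs

#### A.2.1 Proof of Lemma 4.1

Write $g_w=\sum_lw_lg_l$. Mix the promised weights with the uniform weights, giving the latter share $\tau$. This yields a feasible $w^*$ with $g_{w^*}$ within $2\tau$ of the sampling law.

For feasible $w$, we have $|\log(g_{w^*}/g_w)|\le\log(L/\tau)$, and each partial derivative of $\log g_w$ is at most $L/\tau$. Projected gradient ascent therefore solves (3) to error $\tau$ in polynomial time. Apply Hoeffding's inequality on a net of $(L/\tau)^{O(L)}$ weight vectors. With $\mathrm{poly}(L/\tau)$ samples and probability $0.9$, the empirical and true means of $\log(g_{w^*}/g_w)$ differ by at most $\tau$ for all feasible $w$.

For the computed $\hat w$, the true mean is thus at most $2\tau$. Replacing the sampling law by $g_{w^*}$ gives
$$\mathrm{KL}(g_{w^*}\|g_{\hat w})\le2\tau+4\tau\log(L/\tau).$$
Pinsker's inequality and the triangle inequality finish the proof. ∎

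#### A.2.2 Proof of Theorem 4.1, given Theorem 4.2

Run Theorem 4.2 with accuracy $\varepsilon_1=(\varepsilon/k)^{C_1}$. Components of weight below $\varepsilon_1$ have total weight at most $k\varepsilon_1$. Hence $P$ is within $\tau=(k+2)\varepsilon_1$ of a mixture of the densities $g_l\otimes g_l$. The list size satisfies $\log L=O(\log^6k\cdot\log(k/\varepsilon_1))$. For a large constant $C_1$, Lemma 4.1 gives a pair density $\hat p$ within $\varepsilon/8$ of $P$. This proves part 1.

Let $p$ and $g$ be the densities of $P$ and $D$, and let $\hat g$ be the marginal of $\hat p$. Put
$$f=2p-g\otimes g,\qquad\hat f=2\hat p-\hat g\otimes\hat g .$$
Then $\|f-\hat f\|_{L^1}\le\varepsilon$. The rule answers "same label" on the set $G=\{\hat f\ge0\}$.

Split $g\otimes g=p_=+p_{\ne}$, where $p_==\sum_i\pi_i^2D_i\otimes D_i\le p$ is the contribution of equal labels. Let $S$ be the set of pairs on which the Bayes classifier gives equal answers. Union bounds give
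$$\int_Sp_{\ne}+\int_{S^c}p_=\le2\eta,\qquad\int_{S^c}p\le2\eta .$$
On $S\setminus G$ we have $p_=-p_{\ne}\le f\le|f-\hat f|$. On $G\setminus S$ we have $p_{\ne}\le2p-f\le2p+|f-\hat f|$. The error of the rule is therefore
$$\int_Gp_{\ne}+\int_{G^c}p_=\ \le\ \int_Sp_{\ne}+\int_{S^c}p_=+2\int_{S^c}p+\varepsilon\ \le\ 6\eta+\varepsilon .$$

With equal weights, the optimal rule is the sign of $p_=-p_{\ne}=2p/k-g\otimes g$. In this case use the sign of $2\hat p/k-\hat g\otimes\hat g$. Its excess error is at most the $L^1$ distance between these two functions, which is at most $\varepsilon$. ∎

### A.3 Non-Convex Proofs

#### A.3.1 Proof of Lemma 4.3

Draw further independent standard Gaussians $a_1,\dots,a_j$. Define quadratic forms on $\mathcal T$, viewed as matrices in an orthonormal basis:
$$A_i(T)=\|T(a_1,\dots,a_i,\cdot)\|^2,\qquad A_i'(T)=\|T(a_1,\dots,a_{i-1},u_i,\cdot)\|^2,\qquad A_0=I .$$
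With $\vartheta=2^{-11}32^{-j}$, put
$$E_0=\vartheta I,\qquad E_i=2E_{i-1}+A_i',\qquad\rho_i=\operatorname{tr}\big[A_i(A_i+E_i)^{-1}\big].$$

Condition on all vectors with index below $i$. Then $A_i$ and $A_i'$ are exchangeable, and each has mean $A_{i-1}$. Put $W=A_i+A_i'$, so that $A_i+E_i=W+2E_{i-1}$. For $E\succ0$, the function
$$W\mapsto\operatorname{tr}[W(W+E)^{-1}]=\dim\mathcal T-\operatorname{tr}[E(W+E)^{-1}]$$
is concave on positive semidefinite matrices. Exchangeability and Jensen's inequality give the conditional bound
$$\mathbf E\rho_i=\tfrac12\,\mathbf E\operatorname{tr}\big[W(W+2E_{i-1})^{-1}\big]\le\tfrac12\rho_{i-1}.$$
Since $\rho_0\le k$, we obtain $\Pr(\rho_j>1/2)\le2k2^{-j}$. When $\rho_j\le1/2$, we have $A_j\preceq\frac12(A_j+E_j)$, that is, $A_j\preceq E_j$.

By Markov's inequality, with probability at least $1-8k2^{-j}$ over $u$,
$$\Pr_a(A_j\preceq E_j)\ge3/4 .$$
Fix such a $u$ and any unit $T\in\mathcal T$. Put $\sigma=\sum_i\|T\cdot_iu_i\|^2$. Since $\mathbf E_aE_j(T)\le2^j(\vartheta+\sigma)$,
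$$\Pr_a\big(E_j(T)\le4\cdot2^j(\vartheta+\sigma)\big)\ge3/4 .$$

Given $a_1,\dots,a_{i-1}$, the ratio $A_i(T)/A_{i-1}(T)$ is a convex combination of squares of standard normals. By convexity of $x^{-1/4}$, its moment of order $-1/4$ is at most $\mathbf E|N(0,1)|^{-1/2}<2$. Hence $\mathbf E_aA_j(T)^{-1/4}\le2^j$, and
$$\Pr_a\big(A_j(T)\ge2^{-8}16^{-j}\big)\ge3/4 .$$
The three events have a common point. At that point $2^{-8}16^{-j}\le4\cdot2^j(\vartheta+\sigma)$, which gives $\sigma\ge\vartheta$. ∎

#### A.3.2 Proof of Lemma 4.4

Divide the $m$ vectors into $t$ blocks of size $j$. Fix $s\in[2j,t]$ and put $r=\lfloor s/2\rfloor+1\le t$. For $T=G_s$, let $T^{(h)}$ be the array of all contractions of $T$ with one vector from each of the first $h$ blocks.

For $h\le r$, the array $T^{(h-1)}$ has at least $\lceil s/2\rceil\ge j$ free slots, and it is symmetric in them. As $G$ varies, it ranges over a space of dimension at most $k$ that is independent of block $h$. Apply Lemma 4.3 to $j$ free slots, placing all other indices in $H$. This gives
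$$\|T^{(h-1)}\|^2\le2^{11}32^j\,\|T^{(h)}\|^2 .$$
The total failure probability over all $s$ and $h$ is at most $8t^2k2^{-j}\le1/20$. With probability at least $19/20$, the squared norms of the $m$ vectors sum to at most $20md$.

Contraction with $r$ vectors of $U$ annihilates every monomial of degree at most $s/2$ in the coordinates of $U$. Thus $T^{(r)}=(\Pi_UT)^{(r)}$, and
$$\|T\|^2\le(2^{11}32^j\cdot20md)^r\,\|\Pi_UT\|^2 .$$
Since $j=O(\log k)$, the factor is $(dk)^{O(t)}$. ∎

#### A.3.3 Proof of Lemma 4.5

The net has $(m/\xi)^{O(m^2)}=K^{O(\log^5k)}$ points. Step 1 and the work for each net point take time $K^{O(t)}$.

Write $x\lesssim y$ for $x\le K^{O(t)}y$, with an implied constant that does not depend on $C$. Let $q$ be the quadratic polynomial of the target component, so $\|q\|\le K$. With probability at least $0.8$, Lemma 4.2 succeeds and Lemma 4.4 holds for $\mathcal G=e^{-q}\mathcal S$. The latter lemma applies because $\mathcal G$ is independent of $U$.

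**The least squares step.** The space $\mathcal S$ contains an element $F^0$ with $\|F^0-e^q\|\lesssim\xi$. For large $C$, we may rescale it so that $F^0(0)=1$.

Let $p^*$ be $q$ composed with the orthogonal projection onto $U$. Consider a net point $p$ within $\xi$ of $p^*$. In the coordinates of Definition 3.3, the monomials of $q-p^*$ have the forms $b_i$, $a_ib_l$ and $b_ib_l$. Hence $e^{\pm(q-p^*)}\in\ker\Pi_U$.

By (1), $\|\Pi_U(e^{-p}F^0)\|\lesssim\xi$ and $\|F^0\|\lesssim1$. The minimizer $F$ therefore satisfies the same two bounds. Using (1) again, $H=e^{-p^*}F$ satisfies $\|\Pi_UH\|\lesssim\xi$.

Put $G=e^{-q}F=e^{p^*-q}H$. Because $\ker\Pi_U$ is a ring,
$$\Pi_UG=\Pi_U\big(e^{p^*-q}\,\Pi_UH\big),$$
so $\|\Pi_UG\|\lesssim\xi$. Lemma 4.4 now gives
$$\sum_{s=2j}^t\|G_s\|\lesssim\xi .\tag{4}$$

**Reading off the exponent.** Fix one of the unit vectors $v$. Restriction to the line $zv$ does not increase $\|\cdot\|$. Let $Q$ and $\tilde Q$ be the parts of degree below $2j$ of $e^{-q(zv)}F(zv)$ and $e^{-\hat h(z)}F(zv)$, respectively. Both have constant term 1 and norm $\lesssim1$.

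The first discarded part has norm $\lesssim\xi$ by (4). So does the second, since the grid contains a point within $O(\xi)$ of $q(zv)$ and $\hat h$ is a minimizer. Put $h(z)=q(zv)-\hat h(z)$. It follows that the power series $W=e^hQ-\tilde Q$ has coefficients $\lesssim\xi$ through degree $t$.

The identity $(e^hQ)'Q=e^hQ\,(h'Q+Q')$ rearranges to
$$\Omega:=\tilde Q'Q-\tilde QQ'-h'Q\tilde Q=W(h'Q+Q')-W'Q .$$
The left side is a polynomial of degree at most $t-1$. Comparing coefficients gives $\|\Omega\|\lesssim\xi$.

The product $Q\tilde Q$ has at most $t-2$ complex roots. So some $z\in[K^2,2K^2]$ is at distance at least $K^2/(2t)$ from all of them. For each root $\omega$,
$$|1-z/\omega|\ge\frac{|\omega-z|}{|\omega-z|+|z|}\ge\frac1{5t}.$$
Since $Q(0)\tilde Q(0)=1$, this gives $|Q(z)\tilde Q(z)|\ge(5t)^{-t}$. Dividing the identity by $Q\tilde Q$, we obtain
$$|h'(z)|\le\left|\frac{\tilde Q'(z)}{\tilde Q(z)}\right|+\left|\frac{Q'(z)}{Q(z)}\right|+\frac{|\Omega(z)|}{|Q(z)\tilde Q(z)|}\le\frac{2t^2}{K^2}+\|\Omega\|(10tK^2)^t\le\frac1{2K}.$$
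The last inequality holds once $C$, and then $K_0$, are large enough.

The same bound holds at some point of $[-2K^2,-K^2]$. As $h'$ is affine, the bound holds on $[-1,1]$, and hence for both coefficients of $h'$. Thus $\langle\mu,v\rangle$ and $v^\top\Sigma v$ are estimated within $1/(2K)$. For $v=(e_a+e_b)/\sqrt2$ we have $\Sigma_{ab}=v^\top\Sigma v-(\Sigma_{aa}+\Sigma_{bb})/2$, so every entry is estimated within $1/K$. ∎

#### A.3.4 Proof of Lemma 4.6

It suffices to obtain error $O(\delta)$.

**The cutoff in $\phi_K$.** Let $x$ have at most $K$ coordinates, each a polynomial of degree at most 2 in a Gaussian vector. Suppose $\|\mathbf Ex\|\le1$ and $\mathrm{Cov}(x)\preceq I$. Put $r=(C+2)t$. By Gaussian hypercontractivity, the $L^{t+r}$ norm of $1+\|x\|$ is at most $2+(t+r)\sqrt K$. This is at most $K$ when $K\ge\max(k,K_0)$ and $K_0$ is large. Therefore
$$\big\|\mathbf E\phi_K(x)-\mathbf Ee^{\langle x,v\rangle}\big\|\le K^{-2r}\,\mathbf E(1+\|x\|)^{t+r}\le K^{t-r}\le\xi/2 .\tag{5}$$
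In particular, a Gaussian with these bounds is $(K,\xi)$-Gaussian.

**Splitting the parameters.** Put $S=\Sigma+\mu\mu^\top$. Apply Lemma 4.2 to the features $x$ and $xx^\top$, each set to zero when $\|x\|>\varrho$. For the target, the biases are at most $\mathbf E\|x\|^2/\varrho$ and $\mathbf E\|x\|^4/\varrho^2$. Taking $\varrho=\mathrm{poly}(d/\delta)$, we obtain in time $\mathrm{poly}(dk/(\alpha\delta))$:

- a space $V_0$ of dimension at most $k$ within $\delta$ of $\mu$;
- at most $k$ orthonormal symmetric matrices $A_a$ whose span is within $\delta$ of $S$.

Put $K_1=\max(4k/\delta,1/\alpha,K_0)$ and $\theta=K_1^{-C't}$, where $C'$ is a constant much larger than $C$. Split $A_a=A_a^\sharp+A_a^\flat$ according to whether eigenvalues exceed $\theta$ in absolute value. Let $V$ be the sum of $V_0$ and the ranges of the $A_a^\sharp$. Its dimension is at most $d'=2k/\theta^2$.

**Large eigenvalues.** Project the data onto $V$ and run Algorithm 1 with $K=d'K_1$. The projected target is Gaussian, so Lemma 4.5 applies. Some output estimates the projections of $\mu$ and $S$ to $V$ with error at most $4d'/K\le\delta/k$. This gives $\hat\mu$ within $2\delta$ of $\mu$, and each $\langle A_a^\sharp,S\rangle$ within $\delta/k$. Since $K=K_1^{O(\log k)}$, the cost is $\mathrm{poly}(d)\,K_1^{O(\log^6k)}$.

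**Small eigenvalues.** Let $J(x)=(x^\top A_a^\flat x)_a$. Under the target, its mean has entries $\langle A_a^\flat,S\rangle$.

For a symmetric $A$ and $x\sim N(\mu,\Sigma)$, put $\Lambda=\Sigma^{1/2}A\Sigma^{1/2}$ and $b=\Sigma^{1/2}A\mu$. The cumulants of $x^\top Ax$ are
$$\kappa_r=2^{r-1}(r-1)!\,\big(\operatorname{tr}\Lambda^r+r\,b^\top\Lambda^{r-2}b\big),\qquad r\ge2 .\tag{6}$$
So each coordinate of $J$ has variance at most 6. With probability $0.99$, a sample of $O(1/\alpha)$ points contains an $x_0$ with $\|J(x_0)-\mathbf EJ\|\le\sqrt{12k}$. For this $x_0$, the vector
$$y=\frac{J(x)-J(x_0)}{4\sqrt k}$$
has mean of norm at most 1 and covariance at most $I$.

For a unit vector $w$, the matrix $A=\sum_aw_aA_a^\flat$ has $\|A\|\le\sqrt k$ and $\|A\|_{\rm op}\le\theta\sqrt k\le1$. By (6), $|\kappa_r|/r!\le2^r\theta k^{3/2}$ for $r\ge3$. The same bound holds for the cumulants of $\langle w,y\rangle$.

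By (1), the truncated moment generating function of $y$ is therefore close to that of the Gaussian with the same mean and covariance: each homogeneous part of the difference is at most $\theta K_1^{O(t)}$ on the unit sphere. By polarization, the norm of a symmetric $s$-tensor in at most $k$ dimensions is at most $(e\sqrt k)^s$ times its supremum on that sphere. For large $C'$, this and (5) show that $y$ is $(K_1,K_1^{-Ct})$-Gaussian.

Run Algorithm 1 on $y$ with $K=K_1$, once for each sampled $x_0$. Some output estimates every $\langle A_a^\flat,S\rangle$ within $4\sqrt k/K_1\le\delta/\sqrt k$.

**Combining the lists.** For each choice of one entry from each list, add the two estimates to obtain $\hat c_a\approx\langle A_a,S\rangle$. Output $\hat\mu$ and $\hat\Sigma=\sum_a\hat c_aA_a-\hat\mu\hat\mu^\top$. The correct choice has $\|\sum_a\hat c_aA_a-S\|\le3\delta$, and so $\|\hat\Sigma-\Sigma\|=O(\delta)$. The total failure probability is at most $0.02+0.2+0.01+0.2<1/2$. ∎

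#### A.3.5 Proof of Theorem 4.2

Call the components covered by the theorem *targets*. Say that a frame $(\nu,\Gamma)$ *fits* $N(\mu,\Sigma)$ if
$$\Gamma/B\preceq\Sigma\preceq B\Gamma,\qquad(\mu-\nu)^\top\Gamma^{-1}(\mu-\nu)\le B .$$
We maintain the invariant that, after level $s>0$, each smoothed target $N(\mu_i,\Sigma_i+sI)$ is fitted by a frame in $\mathcal A$. The initial frame has this property for $s=R^2$.

**Refinement.** From one level to the next, a smoothed covariance shrinks by a factor of at most 2. This includes the last step, because $\Sigma_i\succeq R^{-2}I$. In the coordinates of its previous frame, a target therefore has mean of norm at most 1 and covariance between $I/(2B^2)$ and $I$. Lemma 4.6 gives an $\varepsilon_0$-accurate candidate with probability at least $1/2$. With the stated repetitions, this succeeds for all targets and levels with probability at least $0.95$.

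**Accurate candidates survive.** Suppose such a candidate $g$ is among the $N_0$ selected in step 4. Let $Z$ be the region assigned to it in step 5. For any other selected $g'$, we have $g(\{g'\ge g\})\le\mathrm{Aff}(g,g')<\beta$. Hence $g(Z)\ge1-N_0\beta=0.9$.

The smoothed data thus give $Z$ mass at least $\varepsilon(0.9-\varepsilon_0)\ge0.8\varepsilon$. The deleted candidate receives at most a fraction $1/N_0\le\varepsilon/4$ of the sample. By a Chernoff bound, $O(\varepsilon^{-1}\log(1/\zeta))$ points make the chance of deleting an accurate candidate at most $N_0\zeta$. There are at most $|\mathcal L|$ deletions at each of $O(\log R)$ levels. Choose $\zeta$ so that the total failure probability is at most $0.05$.

**The new frames fit.** When step 4 ends a level, the selected set is maximal. So every surviving candidate has affinity at least $\beta$ with some frame. Changing one law by $\varepsilon_0$ in total variation changes the affinity by at most $\sqrt{2\varepsilon_0}=\beta/2$. Each smoothed target therefore has affinity at least $\beta'=\beta/2$ with a frame.

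Affinity does not decrease under projection. In any direction, let $\sigma$ and $\sigma'$ be the standard deviations of the target and the frame, and let $\Delta$ be the difference of their means. Then
$$\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\ \exp\left(-\frac{\Delta^2}{4(\sigma^2+\sigma'^2)}\right)\ge\beta' .$$
Both factors are at most 1. The variances are therefore within a factor $4\beta'^{-4}\le B$ of each other, and
$$\Delta^2\le4(\sigma^2+\sigma'^2)\log(1/\beta')\le20\beta'^{-5}\sigma'^2=B\sigma'^2 .$$
This holds in every direction, which restores the invariant.

At $s=0$ the list has an $\varepsilon_0$-accurate entry for each target, and $\varepsilon_0\le\varepsilon$. Every level uses fewer than $N_0$ frames, and $N_0$, $B$ and $1/\delta$ are polynomial in $1/\varepsilon$. The bounds on time and list size follow from Lemma 4.6. ∎

#### A.3.6 Proof of Theorem 4.3

Take $d$ large, $r=d^3$, $k=r^d$ and $R=\sqrt d$. For $\varphi\in[0,2\pi)^d$, use equal weights, identity covariances, and the means
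$$\big(\cos(\varphi_a+2\pi l_a/r)\big)_{a\le d},\qquad l\in\{0,\dots,r-1\}^d .$$

The pair law is a product over coordinates. In one coordinate, $(X-X')/\sqrt2$ is an independent standard normal. The density of $(X+X')/\sqrt2$ relative to $N(0,1)$ is
$$\sum_s\mathbf E[(\sqrt2\mu)^s]\,\frac{\mathrm{He}_s}{s!},$$
where $\mu$ is that coordinate of the random mean and $\mathrm{He}_s$ is the Hermite polynomial. The moments of order $s<r$ do not depend on $\varphi_a$. So two such densities are at $L^2$ distance at most $(4\sum_{s\ge r}2^s/s!)^{1/2}\le2^{-r}$.

With $n\le2^r/(10d)$ pairs, the samples under any $\varphi$ and under $\varphi=0$ are thus within $0.1$ in total variation. Run the algorithm on data from $\varphi=0$. For every $\varphi$, its list contains a mean within $\varepsilon$ of $(\cos\varphi_a)_a$ with probability at least $0.8$.

For uniform $\varphi_a$, the value $\cos\varphi_a$ lies in a given interval of length $2\varepsilon$ with probability at most $\arccos(1-2\varepsilon)/\pi\le\sqrt\varepsilon$. Averaging over $\varphi$ shows that the list needs at least $0.8\,\varepsilon^{-d/2}=0.8\,k^{d/2}$ entries. Finally, $2^r/(10d)\ge k^d$ and $d=\Theta(\log k/\log\log k)$. ∎

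#### A.3.7 Proofs of Corollaries 4.1 and 4.2

For the first transformation, put $W=(X'-aX)/c$. Given $Y=i$, the vectors $X$ and $W$ are independent Gaussians with covariance $\Sigma_i$ and means $\mu_i$ and $(b/c)\mu_i$. Apply to $(X,W)$ the plane rotation that takes $(1,b/c)$ to $(\lambda,\lambda)$, where
$$\lambda=\sqrt{(1+b^2/c^2)/2}\ \ge\ 1/\sqrt2 .$$
The result is two independent draws from $N(\lambda\mu_i,\Sigma_i)$. Apply Theorem 4.2 with $\varepsilon/2$, and divide the candidate means by $\lambda$.

For the second transformation, the matrix $\frac12(\Theta+\Theta^\top)-2\gamma\operatorname{diag}(\pi)$ is diagonally dominant with nonnegative diagonal, so it is positive semidefinite. The symmetrized matrix $W$ in Section A.1.1 therefore has rank at most $k$ and satisfies $W\succeq2\gamma\pi_iz_iz_i^\top$. Lemma 4.2 then holds with $O(\gamma^{-2})$ times as many pairs. No other step of Algorithm 2 uses the joint law of the two views.

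For Corollary 4.2, build the list with accuracy $\varepsilon_1$ as in Section A.2.2. The law $D$ is within $(k+1)\varepsilon_1$ of a mixture of its entries. Apply Lemma 4.1 to samples of $X$ alone. ∎
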